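# Offline Regression Alone Suffices for Stage-Wise Constrained Contextual Bandits, and Convexity Removes Its Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconstrained contextual bandits reduce to offline regression. Existing algorithms for stage-wise constraints need more, because they certify safety by optimizing over a confidence set of cost models. We show that this extra access is unnecessary. Refitting an offline oracle on synthetic labels gives cost bands that are valid at all contexts. For any cost class with a proper oracle of error $B$, the resulting algorithm runs in polynomial time and is feasible in every round with high probability. The cost term in its regret is $\widetilde O(\sqrt{Td_EB})$, where $d_E$ is the eluder dimension. This is optimal up to logarithms among reductions with polynomially many oracle calls.

For convex classes, the oracle's error can be removed altogether. We prove that any proper learner for realizable data can be converted, in polynomial time, into an empirical risk minimizer for arbitrary data. Under polylogarithmic entropy, an oracle with error $N^{0.99}$ on $N$ samples therefore yields a cost term $\widetilde O(\sqrt T)$, where the previous bound gives $T^{0.995}$. Finally, with an improper oracle, safe learning is NP-hard even for one-dimensional convex classes.

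## 1 Introduction

A regression oracle lets a decision maker use a model class without examining it. The learner supplies data, receives a predictor, and relies only on a bound on its statistical error. This access is enough for optimal regret in unconstrained contextual bandits (Simchi-Levi and Xu, 2022; Xu and Zeevi, 2020). Regression oracles also handle constraints that may be violated by a small cumulative amount (Slivkins et al., 2023; Pandit et al., 2026).

Stage-wise constraints allow no violation: the expected cost must stay below a threshold at every context in every round. The known algorithms for general cost classes enforce this by maximizing the cost over all models consistent with the data (Pacchiano et al., 2024; Hu et al., 2025). A statistical oracle does not appear to help with that maximization, since it controls only an average error on well-specified data. Pandit et al. (2026) name the lack of confidence sets as an obstacle to safety with general regression oracles.

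Hu et al. (2025) build confidence sets around an offline fit, but assume separate optimization access to those sets. They note that convexity and small entropy do not by themselves give an efficient method. Their $\widetilde O(\sqrt T)$ rate also needs an oracle whose error is already polylogarithmic. This leaves the following question:

> *Is an offline regression oracle, with no other access to the cost class, enough for safe learning in polynomial time, and how accurate must it be?*

**Our contribution.** We answer both parts.

1. **A proper oracle is enough for every class (Theorem 1).** To bound the cost at a point, we append copies of that point with a trial label and refit. We keep the refits that remain close to the original fit. Because the oracle's guarantee covers adaptive designs, the resulting band is valid at all contexts without a union bound.

2. **For convex classes, any polynomial rate is enough (Theorems 2 and 3).** A routine that only fits exactly realizable labels can be used to minimize any convex Lipschitz function of finitely many predictions. This statement needs no parameterization, dimension bound, or entropy bound. It gives least squares on arbitrary labels and the support queries of Hu et al. (2025). The original oracle's accuracy then affects only the running time.

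3. **Synthetic data, convexity, and properness are each needed (Section 6).** A reduction that fits only observed examples has linear regret. Without convexity, the factor $\sqrt B$ is unavoidable, even when the entropy is polylogarithmic. Without properness, the problem is NP-hard under all the assumptions of Hu et al. (2025).

**Paper structure.** Table 1 compares the guarantees, and Appendix A reviews earlier work. Section 2 gives the model and Section 3 the algorithm. Section 4 treats arbitrary classes, Section 5 convex classes, and Section 6 the lower bounds. Complete proofs are in Appendices B–F.

**Table 1.** The cost term of the regret, omitting logarithms and the safety gap. Here $B$ is the offline error and $D$ is the entropy coefficient in Assumption 3.

| Method | Cost class | Access to the cost class | Cost term |
|---|---|---|---|
| Pacchiano et al. (2024) | Finite | Least squares and confidence-set optimization | $\sqrt{Td_E\log\lvert\mathcal C\rvert}$ |
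| Hu et al. (2025) | Convex | Offline oracle and confidence-set optimization | $\sqrt{TD(D+B)}$ |
| Theorems 1 and 4 | Arbitrary | Proper offline oracle only | $\sqrt{Td_EB}$, tight |
| Theorem 3 | Convex | Proper offline oracle only, any polynomial rate | $D\sqrt T$ |

## 2 Problem Setup

**Notation.** Let $\mathcal Z=\mathcal X\times\mathcal A$. For a distribution $p$ on actions, write $h(x,p)=\sum_ap(a)h(x,a)$. Let $\mathcal N(\mathcal K,u)$ be the covering number of $\mathcal K$ in the uniform norm. We take $\mathcal X$ to be countable, which is used only for measurability. Running time counts arithmetic operations, random draws, evaluations of returned predictors, and the lengths of oracle inputs.

### 2.1 Contextual Bandits with Stage-wise Constraints

We use the model of Hu et al. (2025), with $K$ actions and horizon $T\ge2$. In round $t$, a context $X_t$ is drawn independently from an unknown law $Q_x$. The learner draws $A_t\sim\pi_t(\cdot\mid X_t)$. It then sees a reward $R_t\in[0,1]$ and a cost $Y_t\in[0,1]$, with conditional means $f^*(Z_t)$ and $c^*(Z_t)$. Here $Z_t=(X_t,A_t)$, $f^*\in\mathcal F$, $c^*\in\mathcal C$, and $\mathcal F,\mathcal C\subseteq[0,1]^{\mathcal Z}$.

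The history $\mathcal H_{t-1}$ contains everything determined before $X_t$ arrives. The policy $\pi_t(\cdot\mid x)$ is the law of the action given that history and $X_t=x$. For a known threshold $\tau\in(0,1)$, a run is *feasible* if
$$c^*(x,\pi_t)\le\tau\qquad\text{for all }x\in\mathcal X,\ t\le T.$$

**Assumption 1.** A known action $a_0$ has a known cost $c^*(x,a_0)=c_0<\tau$ at all contexts. Put $\Delta=\tau-c_0$.

Let $\pi^*(\cdot\mid x)$ maximize $f^*(x,p)$ subject to $c^*(x,p)\le\tau$. The regret is
$$\operatorname{Reg}(T)=\sum_{t=1}^T\mathbb E_{X\sim Q_x}[f^*(X,\pi^*)-f^*(X,\pi_t)].$$

### 2.2 Function Classes and Offline Regression

Data $(z_i,y_i)_{i\le N}$ are *well specified with mean $h$* if each $y_i\in[0,1]$ has conditional mean $h(z_i)$ given $z_i$ and the past. The input $z_i$ may depend on the past, which may include side information and randomness.

**Definition 1.** An *offline oracle* for $\mathcal K$ maps any dataset and any $\rho\in(0,1)$ to a function $\hat h$ in its *range* $\mathcal G\subseteq[0,1]^{\mathcal Z}$. Each call may use fresh randomness. On well-specified data with mean $h\in\mathcal K$,
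$$\mathbb P\Big\{\sum_{i\le N}(\hat h(z_i)-h(z_i))^2\le\mathcal E_{\mathcal K}(N,\rho)\Big\}\ge1-\rho .\tag{1}$$
The budget $\mathcal E_{\mathcal K}$ is known and nondecreasing in $N$. The oracle is *proper* if $\mathcal G\subseteq\mathcal K$.

Guarantee (1) is the one assumed by Hu et al. (2025). The oracle need not minimize any loss, and it promises no accuracy on other data.

**Assumption 2.** We have a proper offline oracle for $\mathcal F$ and a known bound $N_{\mathcal F}\ge\mathcal N(\mathcal F,1/(6T))$.

A point $z$ is *$u$-independent* of a sequence $(z_i)$ if some $h\in\mathcal G-\mathcal G$ has $\sum_ih(z_i)^2\le u^2$ and $|h(z)|>u$. The eluder dimension $d_E(\mathcal G,\varepsilon)$ is the greatest length of a sequence in which every point is $u$-independent of its predecessors, for one common $u\ge\varepsilon$ (Russo and Van Roy, 2013).

## 3 Algorithm Design

Our algorithm, Refit-UCCB, accesses the cost class only through an offline oracle. Set
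$$\rho=\frac{\delta}{20T},\qquad B=\max\{1,\mathcal E_{\mathcal C}(2T,\rho)\},\qquad\kappa=\frac{\delta\Delta}{T},$$
$$H=2+2\mathcal E_{\mathcal F}\Big(T,\frac\delta{4T}\Big)+2\log\frac{4TN_{\mathcal F}}\delta,\qquad\beta=\sqrt{TH/K}.$$
Cost calls use failure probability $\rho$, and reward calls use $\delta/(4T)$. Let $\hat c^t$ be the cost fit to $\mathcal D_t=(Z_i,Y_i)_{i<t}$, and write $\|h\|_t^2=\sum_{i<t}h(Z_i)^2$.

### 3.1 Cost Confidence Bands by Refitting

**Algorithm 1: the stage-$t$ band at $z=(x,a)$.** If $a=a_0$, return $[c_0,c_0]$. Otherwise:

1. Set $J=\lceil\pi\sqrt T\rceil$ and $\mathcal R=\{\hat c^t\}$.
2. For each $j=0,\dots,J$, repeat the following $\lceil\log_2(K/\kappa)\rceil$ times.
   - Extend a copy of $\mathcal D_t$ by $T$ copies of $z$, with independent Bernoulli labels of mean $\sin^2(j\pi/2J)$.
   - Call the cost oracle on these data. Add its output $g$ to $\mathcal R$ if $\|g-\hat c^t\|_t^2\le4B$.
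3. Return
$$[\underline c_t(z),\overline c_t(z)]=\Big[\min_{g\in\mathcal R}g(z)-\sqrt{B/T},\ \max_{g\in\mathcal R}g(z)+\sqrt{B/T}\Big]\cap[0,1].$$

Write $W_t=\overline c_t-\underline c_t$. The trial label nearest to $c^*(z)$ produces almost well-specified data, so the band covers the truth. The other trials may be badly misspecified. The check in step 2 limits how much their outputs can widen the band.

### 3.2 Counterfactual Simulation with Random Bands

For rewards we use the counterfactual bonus of Xu and Zeevi (2020), in the constrained form given by Hu et al. (2025).

**Algorithm 2: Refit-UCCB.** In each round $t$:

1. Fit $\hat f^t$ and $\hat c^t$ to the real data and archive them. Then observe $x=X_t$.
2. For $i=1,\dots,t$, compute the stage-$i$ bands at $(x,a)$ for all $a$, using fresh randomness. Set $q_i(a)=1/(1+\sum_{j<i}p_j(a))$. With fixed tie-breaking, choose
$$p_i\in\operatorname*{argmax}_{p:\ \overline c_i(x,p)\le\tau-\kappa}\Big\{\hat f^i(x,p)+\beta q_i(p)+\frac{W_i(x,p)}\Delta\Big\}.\tag{2}$$
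3. Play $A_t\sim p_t$ and record $(Z_t,R_t,Y_t)$.

Problem (2) is a linear program in $K$ variables, and $a_0$ is always feasible for it. Synthetic examples never enter the real dataset.

## 4 Theoretical Guarantees

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\mathcal C$ be any class with an offline oracle of range $\mathcal G$, and put $d=\max\{1,d_E(\mathcal G,1/T)\}$. With probability at least $1-\delta$, Refit-UCCB is feasible and
$$\operatorname{Reg}(T)\le5\sqrt{KTH}\,\log(1+T)+\frac{26\sqrt{TdB}+2\log(4/\delta)}{\Delta}.$$
It runs in polynomial time and makes $O(KT^{5/2}\log(K/\kappa))$ oracle calls, each on at most $2T$ examples.

For a proper oracle, $d_E(\mathcal G,1/T)\le d_E(\mathcal C,1/T)$. The algorithm does not need to know $d$, and it is feasible whatever the range of the oracle. The main step is the following lemma, which holds for any rule that collects the real data.

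**Lemma 1.** With probability at least $1-\delta/4$, simultaneously for all $t\le T$ and $z\in\mathcal Z$,
$$\mathbb P\{c^*(z)\notin[\underline c_t(z),\overline c_t(z)]\mid\mathcal H_{t-1}\}\le\kappa/K.$$
On every run, $W_t(z)\le w_t(z)+2\sqrt{B/T}$, where
$$w_t(z)=\sup\{|h(z)|:h\in\mathcal G-\mathcal G,\ \|h\|_t^2\le16B\}.$$

The conditional probability is over the randomness of Algorithm 1, which is part of the policy. Except with a further probability $T\kappa\le\delta$, all the realized distributions $p_t$ satisfy the constraint as well.

**Proof sketch.** Suppose that the real data leave some point at which a correctly labeled refit is likely to fail. An adaptive design could select that point next, and the oracle would then fail on well-specified data. Such histories are therefore rare, which gives coverage at all points. Retained refits lie in $\mathcal G$ and nearly agree on the real data, so the eluder dimension bounds their cumulative disagreement. The width bonus in (2) pays for mixing $\pi^*$ with $a_0$. Appendices C and D give the details.

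## 5 Removing the Oracle Error for Convex Classes

For convex classes, a much weaker routine than Definition 1 is sufficient.

**Definition 2.** An *interpolator* for $\mathcal K$ receives points $z_1,\dots,z_k$, a vector $y\in[0,1]^k$, and $\eta\in(0,1)$. In time polynomial in $k$ and $1/\eta$, it returns some $\hat h\in\mathcal K$. If a member of $\mathcal K$ takes exactly the values $y$ at these points, then $\sum_i(\hat h(z_i)-y_i)^2\le\eta^2$ with probability at least $1/2$.

A proper offline oracle with $\mathcal E_{\mathcal K}(N,1/2)\le aN^{1-\gamma}$, for a fixed $\gamma\in(0,1]$, gives an interpolator. Repeat each example $m=\lceil(ak/\eta^2)^{1/\gamma}\rceil$ times; the error on the $k$ points is then at most $a(km)^{1-\gamma}/m\le\eta^2$. An efficient proper PAC learner for realizable i.i.d. data also gives one: sample the examples uniformly and request mean squared error $\eta^2/k$.

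**Theorem 2.** Let $\mathcal K\subseteq[0,1]^{\mathcal Z}$ be any nonempty convex class with an interpolator. Given $z_1,\dots,z_n$, an evaluable convex $1$-Lipschitz function $g:\mathbb R^n\to\mathbb R$, and $\varepsilon,\zeta\in(0,1)$, one can compute $\hat h\in\mathcal K$ such that, with probability at least $1-\zeta$,
$$g(\hat h(z_1),\dots,\hat h(z_n))\le\inf_{h\in\mathcal K}g(h(z_1),\dots,h(z_n))+\varepsilon .$$
The running time is polynomial in $n$, $1/\varepsilon$, and $\log(1/\zeta)$. The class is accessed only through the interpolator.

Approximate least squares is itself an interpolator. Proper realizable learning and agnostic empirical risk minimization are thus polynomial-time equivalent for convex classes. For nonconvex classes they can differ. Halfspaces are easy to fit on realizable data and NP-hard to fit on arbitrary data (Guruswami and Raghavendra, 2009).

**Corollary 1.** In the setting of Theorem 2, the following can be implemented in polynomial time.

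(a) If the covering numbers are finite, a proper offline oracle with budget $2\log\mathcal N(\mathcal K,1/N)+2\log(4/\rho)+7$.

(b) Support queries over any nonempty set $\{h\in\mathcal K:\|h-\hat c\|_t\le r\}$, to accuracy $\eta\in(0,1)$. With high probability, the output $h$ satisfies $\|h-\hat c\|_t\le r+\eta$, and $h(x,p)$ is at least the supremum over the set minus $\eta$.

We now impose the cost assumption of Hu et al. (2025).

**Assumption 3.** The class $\mathcal C$ is convex. For known $D\ge1$, $A\ge e$, and $p\ge1$, it satisfies $\log\mathcal N(\mathcal C,u)\le D[\log(A/u)]^p$ for $0<u\le1$.

**Theorem 3.** Suppose Assumptions 1–3 hold and $\mathcal C$ has an interpolator. Run Refit-UCCB with the oracle of Corollary 1(a). It takes polynomial time, and with probability at least $1-\delta$ it is feasible and
$$\operatorname{Reg}(T)\le5\sqrt{KTH}\,\log(1+T)+\frac{C_pD\sqrt T}{\Delta}\Big[\log\frac{eADT}{\delta}\Big]^p,$$
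where $C_p$ depends only on $p$. If $\mathcal F$ is also convex, an interpolator can replace the reward oracle, and then $H=O(\log(TN_{\mathcal F}/\delta))$.

For a cost oracle with error $N^{1-\gamma}$, the bound of Hu et al. (2025) has order $T^{1-\gamma/2}$, even with exact support queries. If that oracle is proper, Theorem 3 gives a cost term $\widetilde O(\sqrt T)$ for every fixed $\gamma>0$.

**Proof sketch.** The interpolator tests membership in the convex set of attainable prediction vectors. The classical reduction from optimization to membership needs a known ball inside this set. Here the set may be flat or very thin, with an unknown affine hull.

We use two further features: the test applies to any subset of coordinates, and it returns a whole function. We maintain a set $S$ of coordinates and a square matrix $M$ of returned values on $S$. Three moves each at least double the potential $|\det M|/\lambda^{|S|}$, for a small parameter $\lambda$. When no move applies, the projection onto $S$ contains a known ball, and all other coordinates are nearly known affine functions of those in $S$. We then optimize over this projection. The proof is in Appendix E.

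## 6 Lower Bounds

All instances in this section have two actions, $\tau=1/2$, and $c_0=0$. The rewards are known to be $0$ for $a_0$ and $1$ for $a_1$. A *reduction* for a family of class–oracle pairs knows the family and has unlimited computation. It learns which pair is in use only through oracle calls and bandit feedback.

**Proposition 1 (synthetic data).** There is a family of convex classes of dimension at most one, with exact least-squares oracles, for which the following holds. Suppose a reduction passes only observed examples to the oracle and is feasible with probability at least $3/4$ on every instance. Then its expected regret is at least $T/4$ on some instance.

**Theorem 4 (convexity).** Let $s,\Gamma\ge1$ be integers, and let $72\log(4000\Gamma T^2)\le b\le T/s$. There is a family of finite cost classes with proper oracles such that, for an absolute constant $C$,
$$\log|\mathcal C|\le C\log^2(\Gamma T),\qquad d_E(\mathcal C,1/T)\le Cs\log^2(\Gamma T),\qquad\mathcal E_{\mathcal C}(N,\rho)\le Cb\log(TN/\rho).$$
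Suppose a reduction makes at most $\Gamma$ oracle calls, on arbitrary datasets of any size, and is feasible with probability at least $1/2$ on every instance. Then its expected regret is at least $\sqrt{Tsb}/100$ on some instance.

For polynomial $\Gamma$, this matches the term $\sqrt{TdB}$ of Theorem 1 up to logarithms. With exact least squares, Theorem 1 would give $\widetilde O(\sqrt{Ts})$ on the same classes. The extra factor $\sqrt b$ is therefore due to the oracle, and no analogue of Theorem 3 holds for all nonconvex classes.

The last bound holds even when the class is given explicitly. Let $\psi$ be a Boolean formula in $n$ variables with at most one satisfying assignment, and let $1\le\ell\le n$. On $\mathcal X=\{0,1\}^\ell$, define
$$\mathcal C_{\psi,\ell}=\big\{(x,a)\mapsto\theta\,\mathbf 1\{a=a_1,\ \psi(w)=1,\ x=w_{1:\ell}\}:\ w\in\{0,1\}^n,\ \theta\in[0,1]\big\}.$$
This class is a point or a segment, so it satisfies Assumption 3 with $(D,A,p)=(1,e,1)$.

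**Theorem 5 (properness).** These classes have a polynomial-time improper offline oracle with budget $8\log(2N^2/\rho)$. Fix $\gamma>0$. Suppose an algorithm, given $(\psi,\ell,T)$, runs in time polynomial in $|\psi|$ and $T$. Suppose that on every instance, with probability at least $0.99$, it is feasible and has regret at most $\operatorname{poly}(|\psi|)\,T^{1-\gamma}$. Then $\mathrm{NP}=\mathrm{RP}$.

Unless $\mathrm{NP}=\mathrm{RP}$, the finite-action guarantee of Hu et al. (2025) thus has no polynomial-time implementation under their assumptions alone. Requiring the cost oracle to be proper is enough to obtain their rate in polynomial time.

## 7 Discussion

Stage-wise safety needs no access to the cost class beyond a proper offline oracle. Convexity, which Hu et al. (2025) use to control statistical uncertainty, also has a computational effect: it makes all polynomial-rate proper oracles equivalent.

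The results have limits. We treat finite action sets and known oracle budgets. Theorem 1 uses the guarantee for adaptive designs, although Theorem 3 does not require this of the supplied cost routine. Theorem 4 is a worst-case statement and does not say that the eluder dimension is sharp for each class. Finally, the polynomial in Theorem 2 has high degree, and a practical version remains open.

### AI Use Statement

This paper, including its proofs, was produced by an AI system.

## References

- Amani, Alizadeh, Thrampoulidis (2019). Linear stochastic bandits under safety constraints. NeurIPS.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Dragazis, Pacchiano (2026). Safety by design: realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755.
- Flaxman, Kalai, McMahan (2005). Online convex optimization in the bandit setting. SODA.
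- Foster, Agarwal, Dudík, Luo, Schapire (2018). Practical contextual bandits with regression oracles. ICML.
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation. arXiv:2404.10122.
- Foster, Karloff, Thaler (2015). Variable selection is hard. COLT.
- Foster, Rakhlin, Simchi-Levi, Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning. COLT.
- Golowich, Moitra, Rohatgi (2024). Exploration is harder than prediction. FOCS.
- Goreinov, Tyrtyshnikov (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*
- Grötschel, Lovász, Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Guruswami, Raghavendra (2009). Hardness of learning halfspaces with noise. *SIAM J. Comput.*
- Hopkins, Kane, Lovett, Mahajan (2022). Realizable learning is all you need. COLT.
- Hu, Simchi-Levi, Azizan (2025). Eluder-dimension-free regret for stage-wise constrained contextual bandits via offline regression. arXiv:2505.07101.
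- Krishnamurthy, Agarwal, Huang, Daumé, Langford (2017). Active learning for cost-sensitive classification. ICML.
- Lee, Sidford, Vempala (2018). Efficient convex optimization with membership oracles. COLT.
- Liu (2006). Consistency of local density matrices is QMA-complete. RANDOM.
- Ogiwara, Watanabe (1991). On polynomial-time bounded truth-table reducibility of NP sets to sparse sets. *SIAM J. Comput.*
- Pacchiano, Ghavamzadeh, Bartlett (2024). Contextual bandits with stage-wise constraints. arXiv:2401.08016.
- Pacchiano, Ghavamzadeh, Bartlett, Jiang (2021). Stochastic bandits with linear constraints. AISTATS.
- Pandit, Ganguly, Ghosh (2026). Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880.
- Pitt, Valiant (1988). Computational limitations on learning from examples. *JACM*.
- Qin, Zhang (2026). Taming the monster every context. arXiv:2602.09456.
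- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Schork, Gondzio (2020). Rank revealing Gaussian elimination by the maximum volume concept. *Linear Algebra Appl.*
- Simchi-Levi, Xu (2022). Bypassing the monster. *Math. Oper. Res.*
- Slivkins, Sankararaman, Foster (2023). Contextual bandits with packing and covering constraints. COLT.
- Sridharan, Yoo (2024). Online learning with unknown constraints. arXiv:2403.04033.
- Valiant, Vazirani (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*
- Vovk, Gammerman, Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- Xu, Zeevi (2020). Upper counterfactual confidence bounds. arXiv:2007.07876.

## Appendix A. Detailed Related Work

**Constrained contextual bandits.** Amani et al. (2019) and Pacchiano et al. (2021) study linear models. The safe mixture and the width bonus come from the latter paper. For general classes, Pacchiano et al. (2024), Sridharan and Yoo (2024), and Dragazis and Pacchiano (2026) use explicit confidence sets and the eluder dimension, under several constraint models. The closest work is Hu et al. (2025). Appendix D follows their reward analysis, and Theorem 3 uses their bound on the eluder dimension of convex classes. Proposition 1 and Theorem 5 build on their spike example.

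**Confidence bounds from oracles.** Krishnamurthy et al. (2017) and Foster et al. (2018, 2021) compute confidence bounds by adding a weighted artificial example to a least-squares problem. Their oracle must minimize the loss on arbitrary data, whereas ours has only the statistical guarantee (1). Trying each label and refitting is also the idea of full conformal prediction (Vovk et al., 2005), which gives marginal coverage of a future label.

Qin and Zhang (2026) give a general framework for offline oracles without constraints. Foster et al. (2024) study learners that see only an oracle's fits to the real data stream. Golowich et al. (2024) separate exploration from regression in reinforcement learning under cryptographic assumptions.

**Realizable and agnostic learning.** Hopkins et al. (2022) reduce agnostic to realizable learning by enumerating labelings, which takes exponential time. Using a proper learner to solve a consistency problem goes back to Pitt and Valiant (1988). Foster et al. (2015) use replicated examples for a similar purpose in sparse regression.

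**Membership oracles and volume arguments.** Optimization reduces to membership when an inner ball is known (Grötschel et al., 1988; Lee et al., 2018). Liu (2006) uses this at inverse-polynomial precision for a particular convex set. Lemma 5 is a version of that known reduction. Our exchange move is the one used for barycentric spanners (Awerbuch and Kleinberg, 2008). The potential comes from maximal-volume matrix approximation (Goreinov and Tyrtyshnikov, 2001; Schork and Gondzio, 2020). Those methods assume an optimization oracle or an explicit matrix. The new step in Theorem 2 is to carry out the moves using interpolation alone.

## Appendix B. Useful Math Tools

These three facts are standard. We prove them with the constants we use.

**Lemma 2.** Let $L_1,\dots,L_n\in[0,1]$ be adapted, with conditional means $\mu_i$. With probability at least $1-\zeta$, we have $\sum_i\mu_i\le2\sum_iL_i+2\log(1/\zeta)$.

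*Proof.* Since $e^{-u}\le1-u/2$ on $[0,1]$, iterated conditioning gives $\mathbb E\exp(\sum_i(\mu_i/2-L_i))\le1$. Apply Markov's inequality. ∎

For a dataset, write $\mathcal L(h)=\sum_i(y_i-h(z_i))^2$ and $\|h\|^2=\sum_ih(z_i)^2$.

**Lemma 3.** Let the data be well specified with mean $c$, and let $\mathcal V\subseteq[0,1]^{\mathcal Z}$ be finite. With probability at least $1-\rho/2$, every $h\in\mathcal V$ satisfies
$$\big|\mathcal L(h)-\mathcal L(c)-\|h-c\|^2\big|\le\tfrac12\|h-c\|^2+\log(4|\mathcal V|/\rho).$$

*Proof.* The left side is $2|\Xi|$, where $\Xi=\sum_i(y_i-c(z_i))(h-c)(z_i)$. Hoeffding's lemma, applied conditionally, gives $\mathbb E\exp(\pm2\Xi-\|h-c\|^2/2)\le1$. Apply Markov's inequality and a union bound. ∎

**Lemma 4 (Russo and Van Roy, 2013).** For every sequence $Z_1,\dots,Z_T$, we have $\sum_tw_t(Z_t)\le10\sqrt{TdB}$.

*Proof.* Fix $u\ge1/T$ and process the rounds with $w_t(Z_t)>u$ in order. Each has a witness $h$ with $|h(Z_t)|>u$ and $\|h\|_t^2\le16B$. Starting from empty lists, append $Z_t$ to the first list on which $\sum h^2\le u^2$. At most $16B/u^2$ lists are skipped. Each list is an independent sequence, so it has at most $d$ points. Hence at most $(16B/u^2+1)d$ widths exceed $u$.

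It follows that for $j>d$, the $j$th largest width is at most $\max\{1/T,\,4\sqrt{Bd/(j-d)}\}$. All widths are at most one. Their sum is therefore at most $1+\min\{d,T\}+8\sqrt{TdB}\le10\sqrt{TdB}$. ∎

## Appendix C. Proof of the Cost Band Guarantee

*Proof of Lemma 1.* Fix $t$. An *ideal refit* at $z$ calls the oracle on $\mathcal D_t$ followed by $T$ copies of $z$ with independent Bernoulli labels of mean $c^*(z)$. Say that an output $g$ is *good at $z$* if
$$\|g-c^*\|_t^2+T\,(g(z)-c^*(z))^2\le B.\tag{3}$$
Let $E_t$ be the event that, for some $z$, the ideal refit at $z$ violates (3) with conditional probability greater than $1/4$ given $\mathcal H_{t-1}$.

On $E_t$, let $z^\dagger$ be the first such point in an enumeration of $\mathcal Z$. Off $E_t$, let $z^\dagger$ be a fixed point. Then $z^\dagger$ is $\mathcal H_{t-1}$-measurable, so the data of the ideal refit at $z^\dagger$ are well specified with mean $c^*$. Their size is at most $2T$. Guarantee (1) gives
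$$\rho\ge\mathbb P\{\text{the ideal refit at }z^\dagger\text{ violates (3)}\}\ge\mathbb P(E_t)/4.$$
Also, $\|\hat c^t-c^*\|_t^2\le B$ except with probability $\rho$. Thus, with probability at least $1-5T\rho=1-\delta/4$, no $E_t$ occurs and every real fit has error at most $B$.

Fix a history $\mathcal H_{t-1}$ with these two properties at stage $t$. The band at $a_0$ is exact, so fix a point $z$ with another action. Write $c^*(z)=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$. Some grid angle $\alpha'=j\pi/2J$ has $|\alpha-\alpha'|\le1/(4\sqrt T)$.

The Bernoulli laws with means $\sin^2\alpha$ and $\sin^2\alpha'$ have Hellinger affinity $\cos(\alpha-\alpha')$. The total variation distance between their $T$-fold products is therefore at most
$$\sqrt{1-\cos^{2T}(\alpha-\alpha')}\le\sqrt T\,|\alpha-\alpha'|\le\tfrac14 .$$
Each trial at this grid point is thus good with probability at least $1/2$. The trials are conditionally independent, so all fail with probability at most $\kappa/K$.

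A good output satisfies $\|g-\hat c^t\|_t\le2\sqrt B$ and is retained. It also satisfies $|g(z)-c^*(z)|\le\sqrt{B/T}$. Hence the band contains $c^*(z)$.

Finally, any two members of $\mathcal R$ lie in $\mathcal G$ and are within $4\sqrt B$ of each other in $\|\cdot\|_t$. This proves the width bound. ∎

## Appendix D. Proof of the Regret Guarantee

*Proof of Theorem 1.* Let $\xi$ collect independent randomness for the bands at all $T$ stages, including the oracle's own randomness. Algorithm 2 is unchanged if a fresh copy of $\xi$ arrives with each context. For each $i$, the objects $p_i$, $q_i$, and $W_i$ are then $\mathcal H_{i-1}$-measurable functions of $(x,\xi)$. By induction on $i$, every round $t\ge i$ evaluates the same functions. Let $\mathbb E'$ integrate a fresh pair $(X,\xi)$ with the history fixed.

**Feasibility.** Work on the event of Lemma 1, and fix $t$ and $x$. With probability at least $1-\kappa$ over $\xi$, all stage-$t$ bands at $x$ cover the truth. In that case $c^*(x,p_t)\le\tau-\kappa$. Otherwise the cost is at most one. Averaging over $\xi$ gives $c^*(x,\pi_t)\le\tau$.

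**Reward confidence.** Apply Lemma 2 to $(f-f^*)^2(Z_i)$ for each $f$ in a $1/(6T)$-net of $\mathcal F$ and each prefix of rounds, with $\zeta=\delta/(4TN_{\mathcal F})$. Passing from the net to any $f\in\mathcal F$ changes each squared error by at most $1/(3T)$. This adds at most $1$ to the inequality. Now combine it with (1) for the reward fits. With probability at least $1-\delta/2$, the errors $e_t=\hat f^t-f^*$ satisfy
$$\sum_{i<t}\mathbb E'\sum_ap_i(a)\,e_t(X,a)^2\le H-1\qquad(t\le T).$$
For any distribution $p$ depending on $(x,\xi)$, the Cauchy–Schwarz inequality and $p(a)\le1$ give
$$|\mathbb E'e_t(X,p)|^2\le\mathbb E'q_t(p)\cdot\mathbb E'\sum_ap(a)\Big(1+\sum_{i<t}p_i(a)\Big)e_t(X,a)^2\le H\,\mathbb E'q_t(p).$$
Consequently,
$$|\mathbb E'e_t(X,p)|\le\beta\,\mathbb E'q_t(p)+H/(4\beta).\tag{4}$$

**A feasible comparator.** When all stage-$t$ bands at $x$ cover the truth, let
$$\tilde p=\lambda\pi^*+(1-\lambda)\delta_{a_0},\qquad\lambda=\frac{\Delta-\kappa}{\Delta+W_t(x,\pi^*)}.$$
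Since $\overline c_t(x,\pi^*)\le\tau+W_t(x,\pi^*)$, we have
$$\overline c_t(x,\tilde p)\le c_0+\lambda(\Delta+W_t(x,\pi^*))=\tau-\kappa.$$
The reward lost relative to $\pi^*$ is at most $1-\lambda=(\kappa+W_t(x,\tilde p))/\Delta$. When some band fails, let $\tilde p=\delta_{a_0}$. In both cases $\tilde p$ is feasible for (2). Since failure has probability at most $\kappa$,
$$\mathbb E'f^*(X,\pi^*)\le\mathbb E'[f^*(X,\tilde p)+W_t(X,\tilde p)/\Delta]+2/T.$$
Apply (4) to $\tilde p$, use the optimality of $p_t$, and apply (4) to $p_t$. The regret in round $t$ is at most
$$2\beta\,\mathbb E'q_t(p_t)+\frac H{2\beta}+\frac{\mathbb E'W_t(X,p_t)}\Delta+\frac2T.\tag{5}$$

**Summation.** The inequality $u\le2\log(1+u)$ on $[0,1]$ and telescoping give $\sum_tq_t(p_t)\le2K\log(1+T)$ at every $(x,\xi)$. The first two terms of (5) therefore sum to at most $5\sqrt{KTH}\log(1+T)$.

The realized width $W_t(Z_t)$ has conditional mean $\mathbb E'W_t(X,p_t)$. By Lemmas 2, 1, and 4, with probability at least $1-\delta/4$,
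$$\sum_t\mathbb E'W_t(X,p_t)\le20\sqrt{TdB}+4\sqrt{TB}+2\log(4/\delta).$$
The last term of (5) sums to $2\le2\sqrt{TdB}/\Delta$. The three failure probabilities add to $\delta$, which proves the regret bound. The algorithm computes at most $KT^2$ bands, each with $O(\sqrt T\log(K/\kappa))$ calls. ∎

## Appendix E. Proofs for Convex Classes

In this appendix, norms of vectors are Euclidean unless marked otherwise. A *test* for a set $P$ receives $(y,\eta)$. It either rejects or returns a *witness* in $P$ within distance $\eta$ of $y$. It never rejects a point of $P$.

### E.1 Optimization with a Known Inner Ball

**Lemma 5.** Let $P\subseteq\mathbb R^k$ be convex and have a test. Suppose $P$ lies between known concentric balls of radii $r\le1\le R$. Let $g$ be convex and $L$-Lipschitz on $\mathbb R^k$. One can find a witness $w$ such that $g(w)\le\inf_Pg+\varepsilon$ with probability at least $1-\zeta$. The number of operations, the number of tests, and $1/\eta$ are polynomial in $k$, $R/r$, $L/\varepsilon$, and $\log(1/\zeta)$.

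*Proof.* By translating and rescaling, assume the balls are centered at zero, $L=1$, and $\varepsilon\le1$. The gauge $\gamma(y)=\inf\{s>0:y/s\in P\}$ is convex and $(1/r)$-Lipschitz. Put
$$h=\max\{1,\gamma\},\qquad G=g+R(h-1),\qquad\Lambda=1+R/r.$$
Then $G$ is convex and $\Lambda$-Lipschitz, and $G=g$ on $P$. Set
$$\sigma=\frac{\varepsilon}{16\Lambda},\qquad\nu=\frac{\sigma\varepsilon}{64kR^2},\qquad\eta=\frac{\nu r^2}{3R}.$$

*Evaluating $G$.* For $\|y\|\le2R$, test $y/s$ for $s=1,1+\nu,1+2\nu,\dots$, and let $\hat s$ be the first accepted value. Every $s>h(y)$ is accepted, so $\hat s\le h(y)+\nu\le3R/r$. Acceptance implies $\gamma(y/\hat s)\le1+\eta/r$, so $h(y)\le\hat s+\nu$. Thus $\widehat G(y)=g(y)+R(\hat s-1)$ is within $R\nu$ of $G(y)$. If $\|y\|\le R$, the accepted witness satisfies
$$g(w)\le g(y)+R(1-1/\hat s)+\eta\le G(y)+2R\nu.\tag{6}$$

*Minimizing $G$.* Let $G_\sigma(y)$ be the average of $G$ over the ball of radius $\sigma$ around $y$. It is convex, and $G\le G_\sigma\le G+\sigma\Lambda$. For $\theta$ uniform on the unit sphere, the identity of Flaxman et al. (2005) is
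$$\nabla G_\sigma(y)=\frac k\sigma\,\mathbb E[(G(y+\sigma\theta)-G(y))\theta].$$
Replacing $G$ by $\widehat G$ gives a gradient estimate with bias at most $2kR\nu/\sigma=\varepsilon/(32R)$ and norm at most $2k\Lambda$.

Starting from zero, take $m=\lceil(32k\Lambda R/\varepsilon)^2\rceil$ projected gradient steps on the ball of radius $R$, with step size $R/(2k\Lambda\sqrt m)$. The usual gradient-descent inequality shows that the average iterate $\bar y$ satisfies
$$\mathbb EG(\bar y)-\inf_Pg\le\frac{2k\Lambda R}{\sqrt m}+2R\cdot\frac{\varepsilon}{32R}+\sigma\Lambda\le\frac{3\varepsilon}{16}.$$
By (6), the witness for $\bar y$ has expected excess at most $\varepsilon/4$. The excess is nonnegative, so it is at most $\varepsilon$ with probability at least $3/4$. Repeat $\lceil\log_2(1/\zeta)\rceil$ times and keep the best witness. ∎

### E.2 Proof of Theorem 2

Call the interpolator once to obtain some $h_0\in\mathcal K$, with value vector $v_0$. Define
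$$P=\{(h(z_1),\dots,h(z_n))-v_0:h\in\mathcal K\}\subseteq[-1,1]^n.$$
This set is convex and contains zero. For $S\subseteq\{1,\dots,n\}$, let $P_S$ be its projection onto the coordinates in $S$.

To test $y$ for $P_S$, reject if $y+(v_0)_S\notin[0,1]^S$. Otherwise run the interpolator repeatedly on these labels, and accept the first output within distance $\eta$. Evaluating that output at all $n$ points gives a full vector $v\in P$ whose projection is the witness. For now, assume that no test rejects a member and that all uses of Lemma 5 succeed.

**The state and the potential.** Let $\lambda=\varepsilon/(72n^2)$. We maintain a set $S$ of $k$ coordinates and a matrix $V\in\mathbb R^{n\times k}$ with columns in $P$. The square submatrix $M=V_S$ is kept invertible. Define
$$\Phi=|\det M|/\lambda^k,\qquad\operatorname{res}(v)=v-VM^{-1}v_S,\qquad\alpha_0=\tfrac1{2n}\mathbf 1\in\mathbb R^k.$$
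Initially $k=0$, $\Phi=1$, and $\operatorname{res}(v)=v$. We repeatedly perform the first applicable move below.

**Move 1: delete.** Suppose $|(M^{-1})_{ji}|\ge2/\lambda$ for some $i,j$. Remove coordinate $i$ from $S$ and column $j$ from $V$. By the cofactor formula, $|\det M|$ is multiplied by $|(M^{-1})_{ji}|$. Since $k$ drops by one, $\Phi$ at least doubles.

If this move does not apply, then $\|M^{-1}\|_{\rm op}\le2n/\lambda$. Convexity and $0\in P$ give $P_S\supseteq M[0,1/n]^k$. Hence $P_S$ contains the ball of radius $\lambda/(4n^2)$ around $M\alpha_0$. It is contained in the concentric ball of radius $n$. Lemma 5 therefore applies to $P_S$ whenever $k\ge1$.

**Move 2: exchange.** For each $j$ and each sign, use Lemma 5 to maximize $\pm(M^{-1}y)_j$ over $P_S$ to accuracy $1$. If a returned vector $v\in P$ has $|(M^{-1}v_S)_j|\ge2$, replace column $j$ by $v$. By Cramer's rule, $\Phi$ at least doubles. If there is no such output, then
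$$\|M^{-1}v_S\|_\infty\le3\qquad\text{for all }v\in P.\tag{7}$$

**Move 3: insert.** For each $i\notin S$ and each sign, test the point
$$(V\alpha_0\pm3\lambda e_i)_{S\cup\{i\}}\tag{8}$$
for $P_{S\cup\{i\}}$, with $\eta=\lambda^2/(3n^2)$. Here $e_i$ is the $i$th unit vector. If a test returns $v\in P$, add $i$ to $S$ and add $v$ as a column of $V$.

The coordinate $\operatorname{res}(v)_i$ is a linear function of $v_{S\cup\{i\}}$, with norm at most $1+\sqrt n\cdot2n/\lambda\le3n^2/\lambda$. It equals $\pm3\lambda$ at the point (8). Hence the returned vector has $|\operatorname{res}(v)_i|\ge2\lambda$. By the Schur complement formula, $|\det M|$ is multiplied by $|\operatorname{res}(v)_i|$. Since $k$ grows by one, $\Phi$ again at least doubles.

**Termination.** Hadamard's inequality gives $\Phi\le(\sqrt n/\lambda)^n$. The process thus stops after at most $n\log_2(\sqrt n/\lambda)$ moves. We claim that at this point
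$$\|\operatorname{res}(v)\|_\infty<24n\lambda\qquad\text{for all }v\in P.\tag{9}$$
Suppose instead that $|\operatorname{res}(v)_i|\ge24n\lambda$. Residuals vanish on $S$, so $i\notin S$. Put $\alpha=M^{-1}v_S$ and $s=3\lambda/|\operatorname{res}(v)_i|\le1/(8n)$. Consider
$$u=sv+V(\alpha_0-s\alpha)=V\alpha_0+s\operatorname{res}(v).$$
By (7), every entry of $\alpha_0-s\alpha$ lies in $[1/(8n),7/(8n)]$. Together with $s$, these coefficients are nonnegative and sum to at most one. Thus $u$ is a convex combination of $v$, the columns of $V$, and zero, so $u\in P$.

The projection $u_{S\cup\{i\}}$ is exactly one of the points (8). Its test could not have rejected, so Move 3 applies. This contradiction proves (9).

**The final optimization.** Let $\tilde g(y)=g(v_0+VM^{-1}y)$. This function is convex and $(2n^2/\lambda)$-Lipschitz. By (9),
$$|\tilde g(v_S)-g(v_0+v)|\le24n^{3/2}\lambda\le\varepsilon/3\qquad(v\in P).$$
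Use Lemma 5 to minimize $\tilde g$ over $P_S$ to accuracy $\varepsilon/3$, and return the function that produced the witness. If $k=0$, return $h_0$. In either case the output is $\varepsilon$-optimal.

**Failure probability.** Each move is checked on explicit vectors, so the bound on the number of moves holds even if a use of Lemma 5 fails. With tests that never reject a member, the number of tests is therefore at most a known polynomial $m$.

Use $\lceil\log_2(2m/\zeta)\rceil$ interpolator runs per test, and return $h_0$ if more than $m$ tests are requested. Couple this run with one in which every false rejection is replaced by an exact witness. The two runs differ with probability at most $\zeta/2$. Divide the remaining $\zeta/2$ among the polynomially many uses of Lemma 5. Every requested precision is inverse polynomial, so the total time is polynomial. ∎

### E.3 Proofs of Corollary 1 and Theorem 3

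*Proof of Corollary 1.* For (a), apply Theorem 2 with $g(v)=\|v-y\|$, $\varepsilon=1/(4\sqrt N)$, and $\zeta=\rho/2$. Since $g\le\sqrt N$ on $[0,1]^N$, a successful run gives $\mathcal L(\hat h)\le\inf_{\mathcal K}\mathcal L+1/2$.

Let the data have mean $c\in\mathcal K$. Let $\mathcal V$ be a minimal $1/N$-net, and let $h\in\mathcal V$ be nearest to $\hat h$. Replacing $\hat h$ by $h$ changes both the loss and the squared error by at most $2$. Hence $\mathcal L(h)\le\mathcal L(c)+5/2$. Lemma 3 gives $\|h-c\|^2\le5+2\log(4|\mathcal V|/\rho)$, and (a) follows.

For (b), minimize
$$-h(x,p)+\frac2\eta\big(\|h-\hat c\|_t-r\big)_+$$
to accuracy $\eta$. This is a convex Lipschitz function of $t-1+K$ predictions, so Theorem 2 applies after rescaling. The penalty vanishes on the given set and is nonnegative elsewhere, which gives the bound on $h(x,p)$. Since $h(x,p)\in[0,1]$, the penalty of the output is at most $1+\eta\le2$. This gives the bound on $\|h-\hat c\|_t$. ∎

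*Proof of Theorem 3.* Hu et al. (2025, Appendix H.4) prove that Assumption 3 implies
$$d_E(\mathcal C,\varepsilon)\le C'_pD[\log(eAD/\varepsilon)]^p\qquad(0<\varepsilon\le1),$$
where $C'_p$ depends only on $p$. Corollary 1(a) gives a proper oracle for which we may take $B=2D[\log(2AT)]^p+2\log(80T/\delta)+7$. Substitute both bounds into Theorem 1. For the last claim, apply Corollary 1(a) to $\mathcal F$. ∎

## Appendix F. Proofs of the Lower Bounds

All cost functions here vanish at $a_0$, and we write $c(x)$ for $c(x,a_1)$.

### F.1 Proof of Proposition 1

Let contexts be uniform on $\{1,\dots,4T\}$, with noiseless costs. The classes are $\{0\}$ and $\mathcal C_j=\{\theta\mathbf 1\{x=j\}:\theta\in[0,1]\}$. Their oracles return zero when $(j,a_1)$ is absent from the data.

Until context $j$ appears, the run with class $\mathcal C_j$ and $\theta=1$ coincides with the run with class $\{0\}$. In the former, feasibility requires $\pi_t(a_1\mid j)\le1/2$. Context $j$ appears with probability at most $1/4$, and feasibility fails with probability at most $1/4$. So under the zero cost, $\pi_t(a_1\mid j)\le1/2$ with probability at least $1/2$, for every $t$ and $j$. Each round then has expected regret at least $1/4$. ∎

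### F.2 Proof of Theorem 4

We hide one random cost function among decoys that can imitate it on any small set of points.

**The classes.** Set
$$k=\lceil4\log(4000\Gamma T^2)\rceil,\qquad m=\lceil\log_2(2000T^4)\rceil,\qquad\varepsilon=\sqrt{\frac{sb}{288T}}\le\frac1{16}.$$
Let $\mathcal X$ consist of $s$ disjoint copies $\mathcal X_1,\dots,\mathcal X_s$ of the field $\mathbb F_{2^m}$. Contexts are uniform and costs are Bernoulli.

For $\sigma\in\{\pm1\}^{\mathcal X_j}$, let $c_{j,\sigma}$ equal $1/2+\varepsilon\sigma(x)$ on $\mathcal X_j$ and $1/2$ elsewhere. Call $\sigma$ *algebraic* if $\sigma(x)=(-1)^{\operatorname{Tr}F(x)}$ for a polynomial $F$ of degree less than $k$. By interpolation, algebraic patterns take any prescribed signs on any set of at most $k$ points.

The class $\mathcal C_0$ contains the constant $1/2$ and all $c_{j,\sigma}$ with algebraic $\sigma$. The family consists of $\mathcal C_0$ and the classes $\mathcal C_{j,\sigma}=\mathcal C_0\cup\{c_{j,\sigma}\}$ for arbitrary $j$ and $\sigma$. Each has at most $s2^{mk}+2$ members, which gives the entropy bound.

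To bound the eluder dimension, consider the points of an independent sequence that lie in one block. On that block, the absolute difference of two functions takes at most one nonzero value. A witness must therefore vanish at all earlier points of the block. After the first point, it must be a difference of two sign patterns on the block.

If both patterns are algebraic, the $\mathbb F_2$-linear functional $F\mapsto\operatorname{Tr}F(x)$ at the new point is linearly independent of the earlier ones. This happens at most $mk$ times. Otherwise, the witness compares an algebraic pattern with the added $\sigma$. For two consecutive points of this second kind, their algebraic patterns agree before the first point and differ at it. So all but the last such point also give a new independent functional. Hence $d_E\le s(mk+2)$ at every scale.

**The oracles.** Given $N$ examples and $\rho$, let $n_x$ count the examples at $(x,a_1)$. Let $S_x$ be the sum of $y_i-1/2$ over them, and put $L=\log(4N|\mathcal X|/\rho)$. A function $c$ *fits* $x$ if
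$$|S_x-n_x(c(x)-1/2)|\le\sqrt{Ln_x}.$$
Call $x$ *heavy* if $n_x\varepsilon^2>4L$, and *light* otherwise. At a heavy point, at most one of the values $1/2$ and $1/2\pm\varepsilon$ fits.

The *candidates* are the members of $\mathcal C_0$ that fit all heavy points. The function $c_{j,\sigma}$ is *exposed* if it fits every point and one of the following holds:

- $\mathcal X_j$ contains at least $k$ heavy points;
- $\Lambda:=\sum_{x\in\mathcal X_j\text{ light}}(2\varepsilon\sigma(x)S_x-n_x\varepsilon^2)>bL$.

The oracle for $\mathcal C_0$ returns the candidate of least squared loss, with fixed tie-breaking. It returns the constant $1/2$ if there is no candidate. The oracle for $\mathcal C_{j,\sigma}$ does the same, after adding $c_{j,\sigma}$ to the candidates if it is exposed.

**The oracles satisfy (1).** Let the data be well specified with mean $c$ in the class. Apply the Azuma–Hoeffding inequality for each $x$ and each possible value of $n_x$. It shows that $c$ fits all points except with probability $2N|\mathcal X|e^{-2L}\le\rho/2$.

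Let $\mathcal V$ consist of the class and all functions that equal $1/2\pm\varepsilon$ at fewer than $k$ points and $1/2$ elsewhere. Put $\ell=\log(4|\mathcal V|/\rho)$, and work also on the event of Lemma 3. If $c$ is a candidate, the output has error at most $2\ell$.

Otherwise $c=c_{j,\sigma}$ is not exposed. Then $\mathcal X_j$ has fewer than $k$ heavy points and $\Lambda\le bL$. Let $c'\in\mathcal V$ equal $c$ on those heavy points and $1/2$ elsewhere. Since $\mathcal L(c')-\mathcal L(c)=\Lambda$, Lemma 3 gives
$$E:=\|c'-c\|^2\le2bL+2\ell.$$
Some algebraic pattern agrees with $\sigma$ on the heavy points. It gives a candidate $c''$ with $\|c''-c\|^2\le4E$. The output $\hat c$ has $\mathcal L(\hat c)\le\mathcal L(c'')$. Two more uses of Lemma 3 yield
$$\|\hat c-c\|^2\le12E+4\ell\le24bL+28\ell.$$
Since $\log|\mathcal V|=O(k\log T)$ and $k\le b$, this is $O(b\log(TN/\rho))$.

**Exposure is unlikely.** Fix any dataset and any $\rho$. Let the signs $\sigma(x)$ be independent, with means $\mu_x$ satisfying $|\mu_x|\le2\varepsilon$. If $\mathcal X_j$ has at least $k$ heavy points, exposure forces $k$ specified signs. Its probability is then at most $(3/4)^k$.

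Suppose there are fewer heavy points. We may assume that every light point has $|S_x|\le n_x\varepsilon+\sqrt{Ln_x}\le3\sqrt{Ln_x}$, since otherwise no pattern fits. Put $u_x=2\varepsilon S_x/(36L)$, so that $u_x^2\le n_x\varepsilon^2/(36L)$. Then
$$\frac{\Lambda}{36L}\le\sum_{x\in\mathcal X_j\text{ light}}(u_x\sigma(x)-u_x^2),\qquad\mathbb Ee^{u_x\sigma(x)-u_x^2}\le e^{u_x\mu_x-u_x^2/2}\le e^{\mu_x^2/2}.$$
By Markov's inequality, in either case,
$$\mathbb P\{c_{j,\sigma}\text{ is exposed}\}\le(3/4)^k+\exp\Big(\tfrac12\sum_x\mu_x^2-\frac b{36}\Big).\tag{10}$$

**The learner cannot detect the hidden function.** Let $\mathbb P_0$ be the law of the run with class $\mathcal C_0$ and true cost $1/2$. Let $\mathbb P_j$ be its law when $\sigma$ is uniform, the class is $\mathcal C_{j,\sigma}$, and the true cost is $c_{j,\sigma}$.

Generate a complete run under $\mathbb P_0$, and only then draw independent signs on $\mathcal X_j$. If $(x,a_1)$ was observed exactly once, with label $Y$, give $\sigma(x)$ mean $2\varepsilon(2Y-1)$. Give all other signs mean zero. For an observed point, the pair $(\sigma(x),Y)$ has probability
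$$\tfrac12\big(\tfrac12+\varepsilon\sigma(x)(2Y-1)\big),$$
exactly as under $\mathbb P_j$. The two oracles agree on any call that does not expose $c_{j,\sigma}$. The two joint laws therefore agree on the event that no context repeats and no call exposes $c_{j,\sigma}$.

A context repeats with probability at most $T^2/2^{m+1}\le1/(4000T^2)$. Let $N_j\sim\operatorname{Bin}(T,1/s)$ count the contexts in $\mathcal X_j$. Then $\frac12\sum_x\mu_x^2\le2\varepsilon^2N_j$, and
$$\mathbb Ee^{2\varepsilon^2N_j}\le e^{4\varepsilon^2T/s}=e^{b/72}.$$
Given the run, all queries are fixed, so (10) applies to each. We obtain
$$\operatorname{TV}(\mathbb P_0,\mathbb P_j)\le\frac1{4000T^2}+\Gamma\big[(3/4)^k+e^{-b/72}\big]\le\frac1{1000T^2}.\tag{11}$$

**Regret.** Let $U_j$ count the rounds in which the context lies in $\mathcal X_j$ and the action is $a_0$. Under $\mathbb P_j$, with probability at least $1/4$, the run is feasible and at least half of the signs are positive. At a positive sign, feasibility forces $\pi_t(a_0\mid x)\ge2\varepsilon/(1+2\varepsilon)$. Hence
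$$\mathbb E_jU_j=\mathbb E_j\sum_t\sum_{x\in\mathcal X_j}\frac{\pi_t(a_0\mid x)}{|\mathcal X|}\ge\frac14\cdot\frac T{2s}\cdot\frac{2\varepsilon}{1+2\varepsilon}\ge\frac{T\varepsilon}{5s}.$$
Under $\mathbb P_0$, always playing $a_1$ is optimal. Using (11), $U_j\le T$, and $s\le T$,
$$\mathbb E_0\operatorname{Reg}(T)=\sum_j\mathbb E_0U_j\ge\frac{T\varepsilon}5-\frac1{1000}\ge\frac{\sqrt{Tsb}}{100}.\qquad∎$$

### F.3 Proof of Theorem 5

**The oracle.** Use least squares over all spikes $\theta\mathbf 1\{x=v\}$, with $v\in\mathcal X$ and $\theta\in[0,1]$. Only locations in the data need to be tried, so this takes polynomial time.

Put $L=\log(2N^2/\rho)$. For each index $i$ and count $m$, apply the Azuma–Hoeffding inequality to the first $m$ occurrences of $z_i$ from index $i$ onward. With probability at least $1-\rho$, the noise sum at each observed point $z$ has absolute value at most $\sqrt{Ln_z}$, where $n_z$ is its count.

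The error $h=\hat c-c^*$ is supported on at most two points. Since $\mathcal L(\hat c)\le\mathcal L(c^*)$,
$$\|h\|^2\le2\sum_z|h(z)|\sqrt{Ln_z}\le2\sqrt{2L}\,\|h\|.$$
Thus $\|h\|^2\le8L$.

**The reduction.** We use the learner to prune a list of prefixes, in the style of Ogiwara and Watanabe (1991). Choose $T$ polynomial in $|\psi|$ so that the assumed regret bound is at most $0.09T$. The expected regret is then at most $T/10$.

Start with the empty prefix. For $\ell=1,\dots,n$, extend every listed prefix by both bits. If the list now has more than $100T$ entries, prune it as follows.

Simulate the learner on $(\psi,\ell,T)$ with zero costs and contexts uniform on the list. Define
$$\bar p(x)=\frac1T\sum_t\mathbb E\,\pi_t(a_1\mid x).$$
To sample a bit with this mean, choose $t$ uniformly, simulate $t-1$ rounds, and present $x$. With polynomially many samples, all estimates at all levels are accurate to within $0.1$ with probability at least $2/3$. Delete every prefix whose estimate is at least $0.7$.

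The zero cost belongs to the class, so the regret bound shows that $\bar p$ averages at least $0.9$ over the list. At least half of the entries therefore have $\bar p\ge0.8$ and are deleted. By induction, the list has at most $100T$ entries at the end of each level.

Now suppose the listed prefix $v$ extends to the satisfying assignment. Then $\mathbf 1\{x=v\}$ is also in the class. The run with this noiseless cost coincides with our simulation unless $v$ is drawn, which has probability at most $0.01$. Feasibility under that cost forces $\pi_t(a_1\mid v)\le1/2$. Hence $\bar p(v)\le0.52$, and $v$ is kept.

At level $n$, check all listed assignments. Reject if none satisfies $\psi$, or if the time or list bound was exceeded. This procedure never accepts an unsatisfiable formula. It accepts a uniquely satisfiable formula with probability at least $2/3$, in polynomial time. Valiant and Vazirani (1986) proved that such a procedure implies $\mathrm{NP}=\mathrm{RP}$. ∎
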